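# The optimal threshold for kernel conditional tests under online sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel conditional two-sample test of Massiani et al. detects a difference between two Hilbert-valued regression functions at a covariate once its squared norm, in units of the posterior variance, is of order $\mathrm{Tr}(R)\,\gamma$. Here $R$ is the variance proxy of the noise and $\gamma$ is the log-determinant of the design. We show that the optimal order under online sampling is
$$\|R\|_2\sqrt\gamma+\|R\|\,\gamma ,$$
where $\|R\|_2$ is the Hilbert–Schmidt norm. The lower bound applies to all tests, at one prespecified covariate, with a known sampling policy and Gaussian noise of any known covariance. It covers the linear and Gaussian input kernels, and it extends to data embedded by any bounded output kernel. A matching test is valid simultaneously at all covariates and times, and does not need trace-class noise. Finally, an example shows that the trace is unavoidable if power is also required simultaneously at all covariates.

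## 1 Introduction and related work

When two systems are compared while they operate, the inputs at which they are observed often depend on earlier outputs. Massiani et al. [1] give a finite-sample test for this situation. It fits kernel ridge regression (KRR) to both data sets and rejects equality at the covariates where two confidence balls are disjoint. Outputs may lie in a Hilbert space, so kernel mean embeddings turn the procedure into a test of equality of conditional distributions. We ask how small a difference any test can detect in this setting.

Consider $m$ outputs with standard Gaussian noise, and measure squared differences in units of the posterior variance. The squared threshold of [1] then has order $m\gamma$. It comes from a vector-valued version of the self-normalized bound of Abbasi-Yadkori [2], and the later operator-valued bounds [3, 4] have the same order in this example.

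Two lines of work limit the possible improvement. For scalar outputs, online sampling forces a factor $\gamma$ into squared confidence widths. Lattimore [5] proves this in continuous time, Khamaru et al. [6] for all estimators in linear models, and Hu and Simchi-Levi [7] for KRR with a kernel of polynomial information gain. For independent observations, the squared separation in mean testing is governed by $\|R\|_2$, which here is $\sqrt m$ [8, 9, 10]. It is attained by deleting the diagonal terms of a squared norm [11, 12, 13].

Together, these results point to the order $\sqrt m+\gamma$, under which online sampling would be free when there are many outputs. The correct order is $\sqrt{m\gamma}+\gamma$. Online sampling therefore costs a factor of at least $\sqrt\gamma$, however large the output dimension is. To our knowledge, neither this lower bound nor a test attaining it was known.

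Our lower bound samples where the posterior mean of a hidden scalar function vanishes. Designs of this kind go back to Lai and Wei [14] and underlie [5, 6]. We combine them with the classical random-sign prior [8, 9]. The new step is Lemma A.3: under such a policy, the evidence against the null is bounded by what the data reveal about the signs. Our upper bound uses Gaussian linearization as in [15], and a Gaussian change of measure in the PAC-Bayesian tradition [16, 17].

**Contributions and outline.**

1. We prove that no test improves on the order $\|R\|_2\sqrt\gamma+\|R\|\gamma$ (Theorem 3.2). This is the main result.
2. We construct a test that attains this order (Theorem 4.1).
3. We show that simultaneous power at all covariates can require the larger order $\mathrm{Tr}(R)$ (Proposition 4.3).

The proofs are in Appendices A, B and C, respectively. Numerical constants are not optimized.

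## 2 Preliminaries and notation

Let $\mathcal G$ be a separable real Hilbert space. For a positive semi-definite Hilbert–Schmidt operator $R$ on $\mathcal G$, with operator norm $\|R\|$, put
$$\rho(\ell)=\|R\|_2\sqrt\ell+\|R\|\,\ell .$$
We use Fano's inequality in the following form: for probability measures $\nu,\pi$ and an event $A$,
$$\nu(A)\le\frac{\mathrm{KL}(\nu\|\pi)+\ln2}{\ln(1/\pi(A))}.\tag{1}$$

**Markov kernels, online sampling.** Let $p_1,p_2$ be Markov kernels from an input set $\mathcal X$ to $\mathcal G$, with conditional expectations $f_1,f_2$, and let $\Delta=f_1-f_2$. The null hypothesis at $x$ is $\Delta(x)=0$. We call $p_i$ *$R$-subgaussian* if
$$\int e^{\langle g,y-f_i(x)\rangle}p_i(\mathrm dy,x)\le e^{\langle Rg,g\rangle/2}\qquad\text{for all }g\in\mathcal G,\ x\in\mathcal X.$$

Data are collected along a filtration $(\mathcal F_t)$. The label $I_t\in\{1,2\}$ and the covariate $X_t$ are $\mathcal F_{t-1}$-measurable. The output $Y_t$ is $\mathcal F_t$-measurable, with conditional law $p_{I_t}(\cdot,X_t)$ given $\mathcal F_{t-1}$. A *policy* is a possibly randomized rule that chooses $(I_t,X_t)$ from the past, without access to $p_1$ or $p_2$.

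**Kernel ridge regression.** Let $k$ be a measurable scalar kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_k$. Let $K=k\cdot\mathrm{id}_{\mathcal G}$ and $\lambda>0$. To handle both data sets at once, put $\mathcal H=\mathcal H_k\oplus\mathcal H_k$. Let $\varphi_t\in\mathcal H$ be $k(\cdot,X_t)$ placed in summand $I_t$, and let $\psi_x=(k(\cdot,x),-k(\cdot,x))$. Define
$$V_n=\sum_{t\le n}\varphi_t\otimes\varphi_t,\qquad\gamma_n=\ln\det(\mathrm{id}+V_n/\lambda),\qquad s_n^2(x)=\langle\psi_x,(V_n+\lambda)^{-1}\psi_x\rangle .$$
Thus $\gamma_n$ is the sum of the two log-determinants of [1], and $\lambda s_n^2(x)$ is the sum of the two posterior variances. Solving a ridge problem gives the standard identity
$$s_n^2(x)=\min_{w\in\mathbb R^n}\Big\{\|w\|^2+\lambda^{-1}\Big\|\psi_x-\sum_tw_t\varphi_t\Big\|^2\Big\}.\tag{2}$$

**Types of guarantees.** A test is a measurable rule that rejects or not, given a covariate and the data. Following [1], it has *$(\mathcal S,\mathcal N)$-level $\alpha$* if the probability of rejecting a true null at some $x\in\mathcal S$ and some time $n\in\mathcal N$ is at most $\alpha$.

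## 3 A lower bound for all conditional tests

The construction needs $d$ short curves of covariates whose features are nearly parallel segments.

**Definition 3.1.** Let $N\ge d^2$ be positive integers, $\omega=N^{-1/3}$ and $u^*=2\omega\sqrt d$. The kernel $k$ has a *$(d,N)$-comb* if there are measurable curves $x_1,\dots,x_d:[-u^*,u^*]\to\mathcal X$, vectors $e_0,\dots,e_d\in\mathcal H_k$, and a measurable function $c$ with values in $[1/2,1]$ such that:

- **(C1)** $\|k(\cdot,x_i(u))-e_i-ue_0\|\le1/(2\sqrt{dN})$ for all $i$ and $u$;
- **(C2)** for every $a\in[-\omega,\omega]^d$, some $h_a\in\mathcal H_k$ with $\|h_a\|\le2$ satisfies $h_a(x_i(u))=c(u)(u-a_i)$ for all $i$ and $u$.

Here are three examples.

**Linear kernel.** On the unit ball of $\mathbb R^{d+1}$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_d$, take $x_i(u)=(\mathbf e_i+u\mathbf e_0)/2$, $h_a=\mathbf e_0-\sum_ia_i\mathbf e_i$ and $c=1/2$. This is a comb whenever $N\ge\max(d^2,4^6)$.

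**Smooth kernels.** Suppose that, along some measurable curve, $\varphi(t)=k(\cdot,x(t))$ is $C^2$ and $\varphi(0),\varphi'(0)$ are linearly independent. The Gaussian kernel satisfies this on any domain containing a segment. Then $k$ has a $(1,N)$-comb for all large $N$.

To see this, let $\chi_0=\frac34\varphi(0)/\|\varphi(0)\|^2$, and let $\chi_1$ be the normalized component of $\varphi'(0)$ orthogonal to $\varphi(0)$. Near $t=0$, reparametrize the curve by $u=\chi_1(x(t))/\chi_0(x(t))$. Take $c=\chi_0$ along the curve and $h_a=\chi_1-a\chi_0$. The Taylor remainder in (C1) is $O(N^{-2/3})$.

**Additive kernels.** Let $k((u,z),(u',z'))=\frac12(uu'+k_0(z,z'))$, with $|u|,|u'|\le1$, and let $N\ge\max(d^2,4^6)$. Suppose the Gram matrix of $k_0$ at some points $z_1,\dots,z_d$ has all eigenvalues at least $dN^{-2/3}$. Take $x_i(u)=(u,z_i)$ and $h_a(u,z)=(u-\hat a(z))/2$, where $\hat a$ is the minimum-norm interpolant of $a$. This is a comb. For the periodic Sobolev kernel of order $\nu$ used in [7], equispaced points give a circulant Gram matrix with eigenvalues of order at least $d^{1-2\nu}$. Hence $d$ can grow as a power of $N$ for a fixed kernel.

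**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $N_0$, depending only on $\varepsilon$, with the following property. Let $N\ge N_0$ and $\lambda\ge1$, and let $k$ have a $(d,N)$-comb. Put $n=dN$ and $\Gamma=d\ln N$. Let $P$ be a centered law on $\mathcal G$ with covariance $R\neq0$, and consider either of two models:*

1. *$P$ is Gaussian, and $\Theta$ is the set of Markov kernels $p(\cdot,x)=\mathcal N(f(x),R)$.*
2. *$P$ is concentrated on the unit ball, $N\ge(3/\|R\|_2)^{18}$, and $\Theta$ is the set of Markov kernels whose densities with respect to $P$ lie in $[1/2,3/2]$.*

*There are a covariate $x^*$ and a deterministic policy with $\gamma_{2n}\le4\Gamma$ for which the following holds. Suppose that a test rejects at $x^*$ at time $2n$ with probability at most $\alpha$ when $p_1=p_2=P$. Then there is $p_1\in\Theta$ with $\|f_1\|_K^2\le8N^{-1/6}\|R\|_2$ such that, for $p_2=P$,*
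$$\mathbb P\Big[\text{the test does not reject at }x^*,\ \text{and}\ \ \|\Delta(x^*)\|^2\ge2^{-21}\varepsilon^2\rho(\Gamma)\,s_{2n}^2(x^*)\Big]\ge1-\alpha-\varepsilon .$$

The proof is in Appendix A. In words, against differences of order $\rho(\Gamma)$, no test does appreciably better than rejecting at random. The test may know $P$ and the policy, and it needs to be valid only for one null distribution, at one covariate and one time. The norm of the alternative is small, so regularization bias does not explain the bound.

In Model 1 there is no relation between $N$ and $R$, so either term of $\rho(\Gamma)$ can dominate. For the linear kernel, $\Gamma$ also has the order of the maximal information gain.

Model 2 is the conditional two-sample problem. Take any output kernel with $\kappa(z,z)\le1/4$ and separable feature space, and any random measurement $Z$ with nonconstant embedding. Let $P$ be the law of $\kappa(\cdot,Z)-\mathbb E\kappa(\cdot,Z)$. The alternatives are then conditional distributions on the same measurement set.

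## 4 Attaining the lower bound

### 4.1 A test with a Hilbert–Schmidt threshold

The difference between the two KRR estimates at $x$ is $\sum_{t\le n}w_tY_t$, where $w_t=\langle\varphi_t,(V_n+\lambda)^{-1}\psi_x\rangle$. We delete the diagonal of its squared norm:
$$T_n(x)=\Big\|\sum_{t\le n}w_tY_t\Big\|^2-\sum_{t\le n}w_t^2\|Y_t\|^2 .$$
This is computed from the same Gram matrices as the statistic of [1].

**Theorem 4.1.** *Let $p_1,p_2$ be $R$-subgaussian, with $R$ Hilbert–Schmidt, and let $\|f_1\|_K^2+\|f_2\|_K^2\le S^2$. For $\alpha\in(0,1)$, put*
$$L_n=\gamma_n+\ln(1/\alpha)+5,\qquad B_n(x)=1600\,\big[\rho(L_n)+(1+\lambda)S^2\big]\,s_n^2(x).$$
*Reject at $x$ at time $n$ if $T_n(x)>B_n(x)$. Under any online sampling:*

1. *the test has $(\mathcal X,\mathbb N_{>0})$-level $\alpha$;*
2. *for each $x\in\mathcal X$, with probability at least $1-\alpha$, the test rejects at $x$ at every time $n$ for which $\|\Delta(x)\|^2>8B_n(x)$.*

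The proof is in Appendix B. Only the proxy $R$ is used, so the actual noise covariance may be unknown and may vary with $x$.

To compare the two theorems, fix $\alpha$ and $\varepsilon$, take $\lambda=1$ and Gaussian noise, and let $8N^{-1/6}\|R\|_2\le S^2\le\rho(\Gamma)$. Under every policy with $\gamma_{2n}\le4\Gamma$, our test detects $\|\Delta(x^*)\|^2>C\rho(\Gamma)s_{2n}^2(x^*)$. Under one such policy, no test does so with $C$ replaced by a smaller positive constant. Both constants depend only on $\alpha$ and $\varepsilon$.

**Remark 4.2.** For a deterministic design, one covariate and one time, both conclusions hold with $\gamma_n$ deleted from $L_n$; see the end of Appendix B. The dependence on $\Gamma$ in Model 1 is therefore caused by online sampling alone.

### 4.2 From one covariate to the whole rejection region

The level in Theorem 4.1 is simultaneous in $x$, whereas the power statement holds for each $x$ separately. This asymmetry is necessary.

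**Proposition 4.3.** *Let $\mathcal G=\mathbb R^m$ with noise $\mathcal N(0,\mathrm{id})$, let $k$ be the linear kernel on the unit ball of $\mathbb R^{m+1}$, and let $\lambda=1$, $S^2=5$ and $n=2(m+m^2)$. Suppose that a test has $(\mathcal X,n)$-level $\alpha$ under every deterministic design, for all $\|f_1\|_K^2+\|f_2\|_K^2\le S^2$. Then there are such functions and a policy with $\gamma_n\le6\ln(1+m)$ under which, with probability at least $1-\alpha-9/m$, the test does not reject at some $x$ satisfying*
$$\|\Delta(x)\|^2\ge\frac m{20}\,s_n^2(x)>0 .$$

The proof is in Appendix C. In this example, a separation of order $\sqrt{m\ln m}$ suffices at each fixed covariate. Detecting all separated covariates together requires order at least $m=\mathrm{Tr}(R)$.

## 5 Conclusion

For diagonal kernels and power at a given covariate, the noise term $\mathrm{Tr}(R)\gamma$ of [1] can be lowered to $\|R\|_2\sqrt\gamma+\|R\|\gamma$, and no further. This optimality concerns fixed error probabilities and the realized log-determinant, which can be smaller than the maximal information gain. In Model 2, the bounds match when the variance proxy is comparable to the covariance. Our test also needs both data sets to share a filtration, which the union bound of [1] does not. Sharp constants and a practical calibration remain open.

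## A Proof of Theorem 3.2

Throughout, "for large $N$" means for $N$ above a threshold depending only on $\varepsilon$.

### A.1 Setup and goal

**Output distributions.** Let $r_0\ge r_1\ge\dots$ be the eigenvalues of $R$, with orthonormal eigenvectors $g_j$. Let $m\ge0$ be the smallest integer with $\sum_{j>m}r_j^2\le\|R\|_2^2/2$. Then $r_m>0$, and the functions $\phi_j(y)=\langle y,g_j\rangle/\sqrt{r_j}$, $0\le j\le m$, are centered and orthonormal in $L^2(P)$. For $\theta\in\mathbb R^{m+1}$, define
$$\frac{\mathrm dP_\theta}{\mathrm dP}=\begin{cases}\exp(\langle\theta,\phi\rangle-\|\theta\|^2/2)&\text{in Model 1},\\1+\langle\theta,\phi\rangle&\text{in Model 2}.\end{cases}$$
Call $\theta$ *admissible* if $|\theta_0|\le1$ in Model 1, or if $|\langle\theta,\phi\rangle|\le1/2$ holds $P$-almost surely in Model 2. In both models, $P_\theta$ has mean $g(\theta)=\sum_j\theta_j\sqrt{r_j}\,g_j$.

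**Lemma A.1.** *For admissible parameters:*

1. *$\int\phi_0\,\mathrm dP_\theta=\theta_0$ and $\int\phi_0^2\,\mathrm dP_\theta\le2$;*
2. *$\mathrm{KL}(P_\theta\|P_{\theta'})\le2\|\theta-\theta'\|^2$;*
3. *if $\theta$ is random and bounded, and $Y\mid\theta\sim P_\theta$, then $\mathrm{KL}(\mathrm{Law}(Y)\|P)\le\mathbb E\|\mathbb E[\theta\mid Y]\|^2$.*

*Proof.* Part 1 is a direct computation. In Model 1, the divergence in part 2 equals $\|\theta-\theta'\|^2/2$. In Model 2, it is at most the $\chi^2$-divergence, which is at most $2\int\langle\theta-\theta',\phi\rangle^2\mathrm dP$.

For part 3 in Model 2, $Y$ has law $P_{\mathbb E\theta}$. Its $\chi^2$-divergence from $P$ is $\|\mathbb E\theta\|^2$, and Jensen's inequality applies. In Model 1, $Y$ has density $D(\phi(y))$, where $D(z)=\mathbb E\exp(\langle\theta,z\rangle-\|\theta\|^2/2)$, and $\nabla\ln D(\phi(Y))=\mathbb E[\theta\mid Y]$. The Gaussian logarithmic Sobolev inequality [18] states that $\int D\ln D\le\frac12\int D\|\nabla\ln D\|^2$ for densities $D$ with respect to the standard Gaussian measure. This gives the claim. ∎

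**Prior.** Put
$$b=N^{-1/12},\qquad\tau=\frac{\varepsilon}{32\|R\|_2\sqrt\Gamma}.$$
Draw $a$ uniformly from $[-\omega,\omega]^d$. Independently, let $v_0=1$ and $v_j=\pm\sqrt{\tau r_j}$ for $1\le j\le m$, with independent fair signs. The alternative is
$$p_1(\cdot,x)=P_{bh_a(x)v},\qquad f_1(x)=b\,h_a(x)\,g(v).$$
We have $\|g(v)\|^2=r_0+\tau\sum_{j=1}^mr_j^2$ and $\tau r_0\le1$. Hence
$$\max\{\|R\|,\ \tau\|R\|_2^2/2\}\le\|g(v)\|^2\le2\|R\|_2 .$$
The upper bound gives $\|f_1\|_K^2\le8N^{-1/6}\|R\|_2$. The lower bound gives
$$\Gamma\|g(v)\|^2\ge\varepsilon\rho(\Gamma)/65.\tag{3}$$

We check admissibility, using $|bh_a(x)|\le2b$. In Model 1 it holds for large $N$. In Model 2, $\mathrm{Tr}(R)\le1$ implies $\|R\|_2^2\le r_0\le1$ and $\sum_{j>l}r_j^2\le r_{l+1}\le1/(l+2)$. Therefore $m\le2/\|R\|_2^2$, and
$$|\langle v,\phi\rangle|\le r_0^{-1/2}+\sqrt{\tau m}\le\tfrac54\|R\|_2^{-3/2}.$$
The assumption on $N$ gives $b\le\frac15\|R\|_2^{3/2}$, which suffices.

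**Policy.** The first $n$ samples come from system 1, in $d$ consecutive phases of length $N$. Let $i_t$ be the phase of time $t$, and let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. Define recursively
$$u_t=\mathbb E[a_{i_t}\mid\mathcal F_{t-1}]\in[-\omega,\omega],\qquad X_t=x_{i_t}(u_t).$$
Here and below, $\mathbb P$ and $\mathbb E$ include the prior. By Bayes' formula, $u_t$ is a fixed function of the past outputs, and the same function is used under the null.

The last $n$ samples come from system 2, at $x^*=x_1(u^*)$. They are independent of everything else and have law $P$ under both hypotheses, so we ignore them until Section A.4.

Write $b_t=bc(u_t)$ and $\zeta_t=b_t(u_t-a_{i_t})$. Given $(a,v,\mathcal F_{t-1})$, the output $Y_t$ has law $P_{\zeta_tv}$. The policy ensures that
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0.\tag{4}$$
Let $\bar u_i$ be the average of $u_t$ over phase $i$, and put
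$$Q_t=b^2\sum_{l\le t}(u_l-a_{i_l})^2,\qquad J=b^2\sum_{t\le n}(u_t-\bar u_{i_t})^2,\qquad W=b^2N\|\bar u-a\|^2 .$$
Then $\sum_{l\le t}\zeta_l^2\le Q_t$ and $Q_n=J+W$. Finally, let
$$\bar v_t=\mathbb E[v\mid\mathcal F_t],\qquad\tilde v_t=\mathbb E[v\mid a,\mathcal F_t],\qquad\Lambda=\mathbb E\|\tilde v_n-\mathbb Ev\|^2 .$$
Note that $\mathbb E\|\tilde v_n\|^2=1+\Lambda$, and that $\mathbb E\|\bar v_n-\mathbb Ev\|^2\le\Lambda$ by Jensen's inequality.

**Proof summary.** The quantity $\Lambda$ measures what the data reveal about the signs. Section A.2 shows that it is small and that it controls the divergence from the null. Section A.3 shows that $J$ is nevertheless at least of order $\Gamma$. Section A.4 converts this into a large normalized difference at $x^*$.

### A.2 The alternative is hidden

**Lemma A.2.** *For large $N$, we have $\mathbb EQ_n\le32\Gamma$, $\mathbb EW\le64d$ and $\Lambda\le\varepsilon^2/8$.*

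*Proof.* During phase $i$,
$$u_t-\phi_0(Y_t)/b_t=a_i-(\phi_0(Y_t)-\zeta_t)/b_t .$$
By Lemma A.1, the errors on the right are martingale differences given $(a,v)$, with variance at most $8/b^2$. Averaging the first $j-1$ observable left-hand sides estimates $a_i$ with mean squared error at most $8/(b^2(j-1))$. The posterior mean does at least as well. Thus, at step $j$ of a phase,
$$b^2\,\mathbb E(u_t-a_i)^2\le16/j,$$
where the case $j=1$ follows from $b\omega\le1$. Summation gives $\mathbb EQ_n\le16d(1+\ln N)\le32\Gamma$. Minkowski's inequality gives $\mathbb EW\le\frac dN(\sum_{j\le N}4/\sqrt j)^2\le64d$.

Now fix $j\ge1$, and condition on $a$ and on all signs except that of $v_j$. Let $\mathbb P_\pm$ be the two resulting laws of the outputs, with densities $p_\pm$. The posterior mean of the remaining sign has second moment
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac14\big[\mathrm{KL}(\mathbb P_+\|\mathbb P_-)+\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\big]\le2\tau r_j(\mathbb E_+Q_n+\mathbb E_-Q_n).$$
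The first inequality uses $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$. The second uses the chain rule and Lemma A.1(2). Multiply by $v_j^2=\tau r_j$, average, and apply Jensen's inequality to obtain $\mathbb E\tilde v_{n,j}^2\le4\tau^2r_j^2\,\mathbb EQ_n$. Hence $\Lambda\le128\tau^2\|R\|_2^2\Gamma=\varepsilon^2/8$. ∎

**Lemma A.3.** *For large $N$,*
$$\mathrm{KL}\big(\mathrm{Law}(Y_1,\dots,Y_n)\,\|\,P^{\otimes n}\big)\le2\Lambda+6N^{-1/3}\le\varepsilon^2/2 .$$

*Proof.* Let $\mu_t=\mathbb E[\zeta_tv\mid\mathcal F_{t-1}]$ and $\mu_t^+=\mathbb E[\zeta_tv\mid\mathcal F_t]$. By the chain rule and Lemma A.1(3), the divergence is at most
$$\sum_t\mathbb E\|\mu_t^+\|^2=\sum_t\mathbb E\|\mu_t\|^2+\sum_t\mathbb E\|\mu_t^+-\mu_t\|^2.\tag{5}$$

Since $v_0=1$, we have $\mathbb E[\phi_0(Y_t)\mid a,v,\mathcal F_{t-1}]=\zeta_t$. By (4), $\phi_0(Y_t)$ is therefore centered given $\mathcal F_{t-1}$. These two facts yield the key identity
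$$\mu_t=\mathbb E[\phi_0(Y_t)\,v\mid\mathcal F_{t-1}]=\mathbb E[\phi_0(Y_t)(\bar v_t-\bar v_{t-1})\mid\mathcal F_{t-1}].$$
Cauchy–Schwarz and Lemma A.1(1) give $\mathbb E\|\mu_t\|^2\le2\,\mathbb E\|\bar v_t-\bar v_{t-1}\|^2$. Martingale increments are orthogonal, so the first sum on the right of (5) is at most $2\Lambda$.

For the second sum, consider the martingales $z_{i,t}=\mathbb E[a_iv\mid\mathcal F_t]$. We have
$$\mu_t^+-\mu_t=b_t\big[u_t(\bar v_t-\bar v_{t-1})-(z_{i_t,t}-z_{i_t,t-1})\big].$$
Moreover, $z_{i,n}=\mathbb E[a_i\tilde v_n\mid\mathcal F_n]$, so $\mathbb E\|z_{i,n}\|^2\le\omega^2(1+\Lambda)$. By orthogonality again, the second sum is at most
$$2b^2\omega^2\big[\Lambda+d(1+\Lambda)\big]\le6db^2\omega^2\le6N^{-1/3},$$
where we used $d\le\sqrt N$. Lemma A.2 gives the last inequality of the statement. ∎

### A.3 The design is informative

**Lemma A.4.** *For large $N$, $\mathbb P[J<\varepsilon\Gamma/256]\le\varepsilon/2$.*

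*Proof.* Let $q=\varepsilon\Gamma/128$. Define a law $\mathbb P'$ with the same prior and policy, but with $\zeta_t$ replaced by $\zeta_t'=\zeta_t\mathbf 1\{Q_t\le q\}$. The process $Q_t$ is nondecreasing and is determined by $(a,Y_1,\dots,Y_{t-1})$. Hence the laws of $(a,v,Y_1,\dots,Y_t)$ under $\mathbb P$ and $\mathbb P'$ coincide on $\{Q_t\le q\}$.

Let $\mathbb P_0$ be the law under which $a$ has its prior and the outputs, independently of $a$, have law $P^{\otimes n}$. Apply the chain rule and Lemma A.1(3) conditionally on $a$. For the laws of $(a,Y_1,\dots,Y_n)$, this gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\sum_t\mathbb E\big[\zeta_t'^2\|\tilde v_t\|^2\big]\le\mathbb E\Big[\|\tilde v_n\|^2\sum_t\zeta_t'^2\Big]\le q(1+\Lambda)\le2q.$$
The middle inequality holds because $\|\tilde v_t\|^2$ is a submartingale for the filtration $\sigma(a)\vee\mathcal F_t$.

If $Q_n\le q$, then $\|\bar u-a\|^2\le q/(b^2N)$. Under $\mathbb P_0$, the vectors $a$ and $\bar u$ are independent. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$, and $Nb^2\omega^2=N^{1/6}$. Thus, for large $N$,
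$$\mathbb P_0[Q_n\le q]\le\big(5N^{-1/6}\ln N\big)^{d/2}\le e^{-\Gamma/16}.$$
By (1),
$$\mathbb P[Q_n\le q]=\mathbb P'[Q_n\le q]\le\frac\varepsilon4+\frac{16\ln2}\Gamma .$$
Lemma A.2 and Markov's inequality give $\mathbb P[W>q/2]\le2^{14}/(\varepsilon\ln N)$. Since $J=Q_n-W$, the claim follows for large $N$. ∎

### A.4 Conclusion of the proof

**The log-determinant.** Split the features of the first data set into their projections on $\mathrm{span}(e_0,\dots,e_d)$ and on its orthogonal complement. The Gram matrix becomes $G+G'$, where $G$ has rank at most $d+1$ and trace at most $n$, and $\mathrm{Tr}(G')\le1/4$ by (C1). Concavity gives $\ln\det(\mathrm{id}+G+G')\le\ln\det(\mathrm{id}+G)+\mathrm{Tr}(G')$. The second data set has a Gram matrix of rank at most one. Since $\lambda\ge1$, for large $N$,
$$\gamma_{2n}\le(d+1)\ln(1+N)+\tfrac14+\ln(1+dN)\le4\Gamma .$$

**The posterior variance.** Suppose $J>0$, and give the first data set the weights
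$$w_t=\frac{\mathbf 1\{i_t=1\}}N+\frac{b^2(u^*-\bar u_1)}J\,(u_t-\bar u_{i_t}).$$
They satisfy $\sum_tw_t=1$ and $\sum_tw_t(e_{i_t}+u_te_0)=e_1+u^*e_0$. By (C1),
$$\Big\|k(\cdot,x^*)-\sum_tw_tk(\cdot,X_t)\Big\|\le\frac{1+\|w\|_1}{2\sqrt n}\le\|w\|.$$
Since $J\le b^2dN\omega^2$ and $|u^*-\bar u_1|\le3\omega\sqrt d$,
$$\|w\|^2=\frac1N+\frac{b^2(u^*-\bar u_1)^2}J\le\frac{10\,b^2d\omega^2}J.$$
Give each sample of the second data set the weight $-1/n$. Then (2) yields
$$s_{2n}^2(x^*)\le2\|w\|^2+1/n\le21\,b^2d\omega^2/J.$$

**The difference at $x^*$.** By (C2), $h_a(x^*)\ge\omega\sqrt d/2$. On the event $J\ge\varepsilon\Gamma/256$, inequality (3) therefore gives
$$\frac{\|\Delta(x^*)\|^2}{s_{2n}^2(x^*)}\ge\frac{J\|g(v)\|^2}{84}\ge\frac{\varepsilon^2\rho(\Gamma)}{84\cdot256\cdot65}\ge2^{-21}\varepsilon^2\rho(\Gamma).$$

By Lemma A.3 and Pinsker's inequality, the test rejects with $\mathbb P$-probability at most $\alpha+\varepsilon/2$. With Lemma A.4, the event in the theorem has $\mathbb P$-probability at least $1-\alpha-\varepsilon$. This probability is an average over $(a,v)$, so some fixed $(a,v)$ attains the bound. ∎

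## B Proof of Theorem 4.1

### B.1 Setup and goal

Under the usual identification of $\mathcal H_K$ with Hilbert–Schmidt operators, there is $F:\mathcal H\to\mathcal G$ with $\|F\|_2\le S$, $F\varphi_t=f_{I_t}(X_t)$ and $F\psi_x=\Delta(x)$. Let $\eta_t=Y_t-F\varphi_t$. For $h\in\mathcal H$, write
$$h_t=\langle h,\varphi_t\rangle,\qquad Q_n(h)=\sum_{t\le n}h_t^2,\qquad M_n(h)=\sum_{t\le n}h_t\eta_t .$$
Fix a covariate $x_0$. We will bound three quadratic forms in $h$:
$$A_n^{(1)}(h)=2\sum_{t\le n}h_t\big\langle M_{t-1}(h)-h_tF\varphi_t,\ \eta_t\big\rangle,$$
$$A_n^{(2)}(h)=\|F^\star M_n(h)\|^2,\qquad A_n^{(3)}(h)=\langle\Delta(x_0),M_n(h)\rangle^2 .$$
The KRR weights correspond to a vector $h$ that depends on the whole design. We therefore treat a fixed $h$ first and then make the bounds uniform.

### B.2 Bounds for a fixed direction

**Lemma B.1.** *Let $G_1=8\rho+S^2$, $G_2=6S^2\rho$ and $G_3=6\|\Delta(x_0)\|^2\rho$. For all $h\in\mathcal H$, $q>0$, $\ell\ge1$ and $i\in\{1,2,3\}$,*
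$$\mathbb P\big[\exists n:\ Q_n(h)\le q,\ |A_n^{(i)}(h)|>q\,G_i(\ell)\big]\le3e^{-\ell}.\tag{6}$$

*Proof.* Replace $h_t$ by the predictable weight $h_t\mathbf 1\{Q_t(h)\le q\}$. This changes nothing up to time $n$ on $\{Q_n(h)\le q\}$, and it ensures $\sum_th_t^2\le q$.

Let $U$ be a bounded operator from $\mathcal G$ to a separable Hilbert space, with $\Sigma=URU^\star$ of trace class. We claim that, with probability at least $1-e^{-\ell}$,
$$\sup_n\|UM_n\|^2\le2q\,\mathrm{Tr}(\Sigma)+4q\|\Sigma\|\ell.\tag{7}$$
By increasing projections, we may assume that the target space is finite-dimensional. If $\Sigma=0$, then $UM_n=0$ almost surely. Otherwise, average the supermartingales
$$\exp\Big(\langle z,UM_n\rangle-\tfrac12\langle\Sigma z,z\rangle\sum_{t\le n}h_t^2\Big)$$
over $z\sim\mathcal N(0,(q\|\Sigma\|)^{-1}\mathrm{id})$. The average is at least
$$\exp\Big(\frac{\|UM_n\|^2}{4q\|\Sigma\|}-\frac{\mathrm{Tr}(\Sigma)}{2\|\Sigma\|}\Big),$$
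so Ville's inequality proves (7). Taking $U=F^\star$ and $U=\langle\Delta(x_0),\cdot\rangle$ settles $i=2$ and $i=3$.

For $i=1$, put $\Upsilon_n=\sum_{t\le n}h_t^2\|R^{1/2}(M_{t-1}-h_tF\varphi_t)\|^2$. By (7) with $U=R^{1/2}$, with probability at least $1-e^{-\ell}$,
$$\sup_n\Upsilon_n\le\upsilon:=q^2\big(4\|R\|_2^2+8\|R\|^2\ell+2\|R\|S^2\big).$$
For every real $\beta$, the process $\exp(\beta A_n^{(1)}/2-\beta^2\Upsilon_n/2)$ is a supermartingale. By Ville's inequality, outside an event of probability $2e^{-\ell}$, we have $|A_n^{(1)}|\le2\sqrt{2\ell\upsilon}$ whenever $\Upsilon_n\le\upsilon$. Finally,
$$2\ell\upsilon\le q^2\big(16\rho(\ell)^2+4\rho(\ell)S^2\big)\le q^2\big(4\rho(\ell)+S^2/2\big)^2.\qquad∎$$

### B.3 Uniform bounds for quadratic forms

**Lemma B.2.** *Let $(A_n)$ be random continuous quadratic forms on $\mathcal H$ that satisfy (6) with a nondecreasing function $G$. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$ and $h$,*
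$$|A_n(h)|\le18\,G\big(6[\gamma_n+\ln(1/\delta)+3]\big)\,\langle h,(V_n+\lambda)h\rangle .$$

*Proof.* It suffices to treat $h$ in a fixed finite-dimensional subspace. Indeed, along an increasing sequence of such subspaces with dense union, the events in question decrease, and continuity extends the inequality to $\mathcal H$. Compress $V_n$ to the subspace. Its log-determinant remains at most $\gamma_n$.

Let $\pi=\mathcal N(0,\lambda^{-1}\mathrm{id})$. For integers $j\ge\ln(1/\delta)+2$, consider the random set
$$E_j=\{h:\ \exists n,\ Q_n(h)\le9j,\ |A_n(h)|>9j\,G(6j)\}.$$
By (6) and Fubini's theorem, $\mathbb E\,\pi(E_j)\le3e^{-6j}$. Markov's inequality and a union bound show that $\pi(E_j)\le e^{-5j}$ for all these $j$, except with probability at most $\sum_j3e^{-j}\le\delta$. Fix an outcome where these bounds hold.

Given $n$, let $j=\lceil\gamma_n+\ln(1/\delta)+2\rceil$. By homogeneity, assume $\langle h,(V_n+\lambda)h\rangle=j$. Draw $\xi\sim\mathcal N(0,(V_n+\lambda)^{-1})$. Each of the laws of $\xi$, $\xi+h$ and $\xi-h$ has divergence from $\pi$ at most
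$$\tfrac12(\lambda\|h\|^2+\gamma_n)\le j-1 .$$
By (1), each of these three vectors lies in $E_j$ with probability at most $1/5$. Also, $\mathbb E_\xi Q_n(\xi)=\mathrm{Tr}(V_n(V_n+\lambda)^{-1})\le\gamma_n$, so $Q_n(\xi)>4j$ has probability at most $1/4$.

Since $3/5+1/4<1$, there is a $\xi$ with $Q_n(\xi)\le4j$ for which all three vectors avoid $E_j$. They satisfy $Q_n\le9j$, and hence $|A_n|\le9j\,G(6j)$. The identity
$$2A_n(h)=A_n(\xi+h)+A_n(\xi-h)-2A_n(\xi)$$
now gives $|A_n(h)|\le18j\,G(6j)$. ∎

### B.4 Level and power

Apply Lemma B.2 to the three forms, with $\delta=\alpha/3$. We work on the intersection of the three events, which has probability at least $1-\alpha$.

For any $n$ and $x$, take $h=(V_n+\lambda)^{-1}\psi_x$, so that $h_t=w_t$. Abbreviate $s=s_n(x)$, $\rho=\rho(L_n)$, $\Delta=\Delta(x)$ and $M=M_n(h)$. Then
$$Q_n(h)+\lambda\|h\|^2=s^2,\qquad\sum_tw_tF\varphi_t=\Delta-\lambda Fh .$$
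Expanding the statistic gives
$$T_n(x)=\|\Delta-\lambda Fh\|^2+2\langle\Delta,M\rangle-2\lambda\langle h,F^\star M\rangle+A_n^{(1)}(h)-\sum_tw_t^2\|F\varphi_t\|^2.$$
Deterministically, $\|\lambda Fh\|^2\le\lambda S^2s^2$ and $\sum_tw_t^2\|F\varphi_t\|^2\le S^2s^2$. Since $\rho(6L_n)\le6\rho$, the uniform bounds give
$$|A_n^{(1)}(h)|\le(864\rho+18S^2)s^2,$$
$$2\lambda|\langle h,F^\star M\rangle|\le2\sqrt{648\lambda S^2\rho}\;s^2\le(648\rho+\lambda S^2)s^2.$$

If $\Delta(x)=0$, then $T_n(x)\le[1512\rho+(18+2\lambda)S^2]s^2\le B_n(x)$. This proves part 1.

At $x=x_0$, the bound on $A_n^{(3)}$ gives $2|\langle\Delta,M\rangle|\le\frac14\|\Delta\|^2+2592\rho s^2$. Moreover, $\|\Delta-\lambda Fh\|^2\ge\frac34\|\Delta\|^2-3\lambda S^2s^2$. Therefore
$$T_n(x_0)\ge\tfrac12\|\Delta\|^2-[4104\rho+(19+4\lambda)S^2]s^2\ge\tfrac12\|\Delta\|^2-3B_n(x_0).$$
This exceeds $B_n(x_0)$ when $\|\Delta\|^2>8B_n(x_0)$, which proves part 2. ∎

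In the setting of Remark 4.2, the vector $h$ is deterministic. Lemma B.1 with $q=s^2$ and $\ell=\ln(1/\alpha)+5$ then supplies the three bounds directly, without Lemma B.2.

## C Proof of Proposition 4.3

Write covariates as $(x_0,x')\in\mathbb R\times\mathbb R^m$. Let $f_2=0$ and
$$f_1(x_0,x')=x_0\theta+x'/\sqrt m .$$
Then $\|f_1\|_K^2=\|\theta\|^2+1\le5$ whenever $\|\theta\|\le2$. Draw $\theta\sim\mathcal N(0,\mathrm{id}/m)$.

First sample each system $m$ times at $(1,0)$. Then sample each system $m^2$ times at $(0,\vartheta/\|\vartheta\|)$, where $\vartheta$ is chosen in one of two ways:

- **Scenario A:** $\vartheta=\theta$.
- **Scenario B:** $\vartheta$ is a fresh draw from the posterior law of $\theta$ after the first stage. This posterior is Gaussian with covariance $\mathrm{id}/(2m)$.

Scenario B defines a policy. In both scenarios, $\gamma_n=2\ln(1+m)+2\ln(1+m^2)\le6\ln(1+m)$.

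The joint law of $\vartheta$ and the first-stage data is the same in both scenarios. Given these, the law of the second-stage data does not involve $\theta$. Hence $\vartheta$ and the full data have the same joint law in A and B.

Let $x_\vartheta=\beta\,(1,-\sqrt m\,\vartheta)$, where $\beta>0$ normalizes this vector. Then $\Delta(x_\vartheta)=\beta(\theta-\vartheta)$. If $\|\vartheta\|\le2$, we also have
$$s_n^2(x_\vartheta)=2\beta^2\Big(\frac1{1+m}+\frac{m\|\vartheta\|^2}{1+m^2}\Big)\le\frac{10\beta^2}m.$$

In Scenario A, conditionally on $\theta$, the design is deterministic and the null holds at $x_\vartheta$. Chebyshev's inequality gives $\mathbb P[\|\theta\|>2]\le2/(9m)$. So the test rejects at $x_\vartheta$ with probability at most $\alpha+2/(9m)$ in A, and therefore also in B.

In Scenario B, each of $\theta$, $\vartheta$ and $\theta-\vartheta$ has law $\mathcal N(0,\mathrm{id}/m)$. In particular, $\mathbb P[\|\theta-\vartheta\|^2<1/2]\le8/m$. With probability at least $1-\alpha-9/m$, the test thus does not reject at $x_\vartheta$, while $\|\theta\|\le2$, $\|\vartheta\|\le2$ and $\|\theta-\vartheta\|^2\ge1/2$. On this event,
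$$\|\Delta(x_\vartheta)\|^2\ge\frac{\beta^2}2\ge\frac m{20}\,s_n^2(x_\vartheta)>0.$$
The probability is an average over $\theta$, so some fixed $\theta$ with $\|\theta\|\le2$ attains the bound. ∎
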